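\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,natbib,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\eps{\epsilon}
\def\ba{\mathbf a}
\def\bg{\mathbf g}
\def\bu{\mathbf u}
\def\bw{\mathbf w}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bz{\mathbf z}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sr}{\mathbf{sr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Restricted Isometry Property under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
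\maketitle

\begin{abstract}
\normalsize
Let $X$ be a fixed matrix and let $R$ be a $p\times d$ random sign matrix. Kasiviswanathan and Rudelson showed that $XR$ has the $(k,\eps)$-Restricted Isometry Property (RIP) once the stable rank $\sr(X)$ exceeds $C\eps^{-2}k\log d$, even if the entries of $R$ are only $2\sr(X)$-wise independent. We determine how much independence is needed. For every such $X$ with at most $d^{1-\gamma}$ rows, the answer is of order
\[
T=\frac{k^2\log^2 d}{\eps^2}\cdot\frac{\|X^\top X\|_F^2}{\|X\|_F^4},
\]
provided $T\ge C\log d$. Above this level, every $t$-wise independent distribution gives RIP with high probability. Below it, there is an exactly $t$-wise independent distribution that never does. When $k^2\le d^{1-\gamma}$, there are even $\Omega(k^2\log^2 d/p)$-wise independent sign matrices in which some $k$ columns are always linearly dependent. The lower bounds come from a general theorem that converts moment estimates for a planted distribution into exact $t$-wise independence. The upper bound is elementary. It yields RIP matrices with $k\,\mathrm{polylog}\,d$ rows from $o(k)$ random bits, which answers a question of Bandeira, Fickus, Mixon and Moreira.
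\end{abstract}

\section{Introduction}\label{sec:intro}

An $n\times d$ matrix $M$ has the $(k,\eps)$-Restricted Isometry Property (RIP) of \citet{CT} if
\[
(1-\eps)\|\bx\|\le\|M\bx\|\le(1+\eps)\|\bx\|
\]
for all $\bx\in\R^d$ with at most $k$ nonzero coordinates. This is the standard sufficient condition for recovering a sparse signal from few linear measurements. Independent random signs achieve it with $n=O(\eps^{-2}k\log(d/k))$ rows \citep{BDDW}, whereas the classical deterministic constructions need about $k^2$ rows \citep{DeVore}. Explicit matrices that go beyond this quadratic bound were found by \citet{BDFKK} and, with $k=n^{2/3-o(1)}$, by \citet{KM}. In both constructions $d$ is only slightly larger than $n$.

Limited independence is the usual way to move from random designs towards deterministic ones. It is known that $O(k\log(d/k))$-wise independent signs do as well as fully independent ones \citep{CW,KN}. \citet{BFMM} and \citet{Rao} used small-bias signs to bring the number of random bits down to $O(k\log k\log d)$. \citet{KR} proposed the product $XR$ of a fixed matrix $X$ and a random matrix $R$ as an intermediate model, and proved RIP for it under $2\sr(X)$-wise independence, where $\sr(X)$ is the stable rank.

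All these results ask for independence of order at least $k$, and none of them says whether that much is needed. Some evidence suggests that it is not. The extreme singular values of a matrix are controlled by logarithmic independence. If the rows are independent, then pairwise independence within each row already gives RIP with $k\,\mathrm{polylog}\,d$ rows \citep{RV08}. If polylogarithmic independence of all the entries were enough, one would get near-optimal RIP matrices from polylogarithmically many random bits. We are not aware of an earlier result that rules this out.

\smallskip
\noindent\textbf{Our Contributions.} We find the required order of independence up to a constant factor. It is governed by the following variant of the stable rank, which equals $n$ when $X$ is the $n\times n$ identity:
\[
\sr_4(X)=\frac{\|X\|_F^4}{\|X^\top X\|_F^2}.\qquad\text{Put}\quad T=\frac{k^2\log^2d}{\eps^2\sr_4(X)}.
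\]
In this summary we assume that $\sr(X)\ge C\eps^{-2}k\log d$, that $T\ge C\log d$, and that $n\le d^{1-\gamma}$ for a fixed $\gamma>0$.
\begin{itemize}
\item \emph{Above the threshold:} If $t\ge CT$, then $XR$ satisfies RIP with high probability for every $t$-wise independent sign matrix $R$ (Theorem~\ref{thm:upper}). So the required independence decreases as measurements are added.
\item \emph{Below the threshold:} If $t\le c\gamma^2T$, then for every $X$ there is a $t$-wise independent sign matrix $R$ such that $XR$ violates RIP with probability one (Theorem~\ref{thm:lower}). This is our main result. For $X$ the identity and constant $\eps$, it says that $t$-wise independence guarantees sparsity of order $\sqrt{nt}/\log d$ and no more.
\item \emph{Sparse kernel vectors:} If $k^2\le d^{1-\gamma}$ and $t\le c\gamma^2k^2\log^2d/p$, then there is a $t$-wise independent $p\times d$ sign matrix in which a signed sum of at most $k$ columns always vanishes (Theorem~\ref{thm:kernel}). Uniform sparse recovery is then impossible for every decoder.
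\item \emph{A criterion for exact independence:} Any distribution on the discrete cube whose low Fourier levels satisfy a moment bound can be reweighted slightly so that it becomes exactly $t$-wise independent (Theorem~\ref{thm:reweight}).
\end{itemize}

The upper bound combines the Hanson--Wright inequality with a known comparison between restricted isometry constants of different orders \citep{NT,KZ}. The work is in the lower bounds. We start from a distribution with a planted bad vector. \citet{DKWB} showed that a Gaussian distribution of this kind has a bounded low-degree likelihood ratio up to degree about $k^2/n$, as evidence that RIP is hard to certify. Such a bound does not give $t$-wise independence. The known ways of correcting an almost independent distribution \citep{AGM,OZ} lose a factor that is at least exponential in $t$. Planted distributions have inverse polynomial Fourier weight already at constant degree, so these corrections stop at $t=O(\log d)$, while we need $t$ polynomial in $d$. In related work, \citet{NR} modify the planted clique distribution to make its low-degree advantage an arbitrarily small inverse polynomial, and \citet{HKKLMT} derive other rigorous consequences of low-degree bounds.

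Our correction multiplies the planted distribution by the square of a polynomial. The polynomial is the formal inverse square root of the likelihood ratio, truncated by degree. This keeps the measure nonnegative, does not enlarge its support, and makes the errors exponentially small in $t$. Duality then removes them. The method needs the $L_{16t/j}$ norm of the $j$th Fourier level, and hypercontractivity loses a polynomial factor in $t$ at this point. We estimate these norms through a coupling with complex Gaussians and a cluster expansion. To reach $k>\sqrt d$ we also cancel the second moment of the planted signal, in the spirit of moment matching \citep{DKS} and quiet planting \citep{BBKMW}. We do so by giving some of the columns an imaginary bias.

\smallskip
\noindent\textbf{Applications.} The following consequences are proved in Section~\ref{sec:apps}.
\begin{list}{{\bf(\arabic{enumi})}}{\usecounter{enumi}\setlength{\leftmargin}{20pt}}
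\item \textbf{The Johnson--Lindenstrauss Bottleneck.} A RIP construction obtained from a Johnson--Lindenstrauss distribution by the usual union bound uses $\Omega(k\log(d/k))$ random bits. \citet[Problem~3.4]{BFMM} asked for a construction with $k\,\mathrm{polylog}\,d$ rows and $o(k\log(d/k))$ bits. We obtain $O(k\log^{a+4}d)$ rows with $O(k/\log^ad)$ bits for every fixed $a$. Our lower bounds show that limited independence or small bias alone cannot turn this into a polynomial saving.
\item \textbf{Polynomial Certificates.} Union bounds and trace estimates prove RIP by exhibiting a polynomial that is at least $1$ on all bad matrices and has mean less than $1$. The least degree of such a polynomial is $\Theta(T)$. The lower bound is unconditional, and it holds however the pointwise inequality is proved.
\item \textbf{Ramsey Graphs.} Explicit RIP matrices are closely related to Ramsey graphs \citep{Gamarnik}. By a union bound, a random graph on $N$ vertices with $O(\log^2N)$-wise independent edges has only logarithmic cliques; see \citet{AN} for a study of such graphs. We show that a $c\gamma^2\log^2N$-wise independent graph can contain a clique of size $N^{1/2-\gamma}$ with probability one.
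\end{list}

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $d\ge3$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $d_0(\gamma)$ is a sufficiently large number depending only on $\gamma$. The stable rank of $X\ne0$ is $\sr(X)=\|X\|_F^2/\|X\|^2$. It satisfies
\[
\sr(X)\le\sr_4(X)\le\min\{\rank(X),\sr(X)^2\}.
\]
In the proofs we normalize $\|X\|_F=1$ and put $B=X^\top X$ and $s=k\log d$. Then
\begin{equation}\label{eq:B}
\tr B=1,\qquad\|B\|=\frac1{\sr(X)},\qquad\|B\|_F^2=\frac1{\sr_4(X)},\qquad T=\frac{s^2}{\eps^2\sr_4(X)}.
\end{equation}
Standard facts about Gaussian vectors are collected in Appendix~\ref{app:prelim}.

\smallskip
\noindent\textbf{Restricted Isometry.} We use the scaling of \citet{KR}.
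\begin{definition}
The matrix $XR$ satisfies $(k,\eps)$-RIP if $(1-\eps)\|X\|_F\le\|XR\bu\|\le(1+\eps)\|X\|_F$ for every $k$-sparse unit vector $\bu$.
\end{definition}

\noindent\textbf{Limited Independence.} Let $\nu$ be the uniform distribution on $\{\pm1\}^M$. For $p\times d$ matrices, $M=pd$. Norms $\|f\|_{L_q}$ of functions on the cube refer to $\nu$ unless another measure is named. For $E\subseteq[M]$, let $\chi_E$ be the product of the coordinates in $E$. The \emph{Fourier levels} of a distribution $\mu$ are the functions
\[
\Lambda_j=\sum_{|E|=j}\hat\mu(E)\chi_E,\qquad\text{where }\hat\mu(E)=\E_\mu\chi_E.
\]
If $f$ is a polynomial of degree at most $D$, then
\begin{equation}\label{eq:levels}
\E_\mu f=\E_\nu\big[f\cdot(1+\Lambda_1+\dots+\Lambda_D)\big].
\end{equation}
\begin{definition}
A distribution $\mu$ is \emph{$t$-wise independent} if any $t$ coordinates are independent uniform signs, or equivalently if $\E_\mu f=\E_\nu f$ whenever $\deg f\le t$. It is \emph{$\delta$-biased} if $|\hat\mu(E)|\le\delta$ for all $E\ne\varnothing$.
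\end{definition}
We use the hypercontractive inequality $\|f\|_{L_q}\le(q-1)^{D/2}\|f\|_{L_2}$, valid for $\deg f\le D$ and $q\ge2$ \citep[Theorem~9.21]{OD}.

\smallskip
\noindent\textbf{Hanson--Wright Inequality.} We need the tail bound and the moment bound obtained by integrating it.
\begin{theorem}[\citealp{RV13}]\label{thm:HW}
Let $\bz$ have independent centered coordinates with $\E e^{\lambda z_i}\le e^{\lambda^2/2}$ for all $\lambda\in\R$, and let $Y=\bz^\top B\bz-\E\bz^\top B\bz$. Then for $x>0$ and $m\ge1$,
\[
\Pr[|Y|>x]\le2\exp\Big(-c\min\Big\{\frac{x^2}{\|B\|_F^2},\frac{x}{\|B\|}\Big\}\Big),\qquad(\E|Y|^m)^{1/m}\le C\big(\sqrt m\|B\|_F+m\|B\|\big).
\]
\end{theorem}

\section{Restricted Isometry of $XR$ with $t$-wise Independent $R$}\label{sec:main}

In this section we state the threshold. We begin with the easy direction.

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1)$, let $1\le k\le d$, and let $X$ be an $n\times p$ matrix with $\sr(X)\ge C\eps^{-2}k\log d$. Let $R$ be a $t$-wise independent $p\times d$ sign matrix with $t\ge C(T+\log d)$. Then $XR$ satisfies $(k,\eps)$-RIP with probability at least $1-e^{-T}/d$.
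\end{theorem}

\begin{proof}
The idea is to prove RIP of a smaller order with better accuracy. Let $j=\lceil C_1T/\log d\rceil$ for a large constant $C_1$. The stable rank condition gives $T\le s/C$, so $j\le k$ when $C\ge C_1$.

Let $\delta$ be the largest spectral norm of a principal submatrix of $R^\top BR-I$ of size at most $2j$. Split a $k$-sparse unit vector $\bu$ into at most $2k/j$ disjointly supported $j$-sparse vectors $\bu_a$. Then
\[
\big|\|XR\bu\|^2-1\big|\le\delta\Big(\sum_a\|\bu_a\|\Big)^2\le\frac{2k}{j}\,\delta.
\]
Taking a $1/4$-net on each support gives a set $\mathcal N$ of at most $(9d)^{2j}\le d^{6j}$ unit vectors, all $2j$-sparse, with $\delta\le2\max_{\bu\in\mathcal N}|\|XR\bu\|^2-1|$. Let $m$ be the least even integer with $m\ge8j\log d$, and define
\begin{equation}\label{eq:P}
P(R)=\sum_{\bu\in\mathcal N}\Big(\frac{4k}{\eps j}\big(\|XR\bu\|^2-1\big)\Big)^m.
\end{equation}
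This polynomial is nonnegative, and it is at least $1$ whenever RIP fails. Its degree is at most $2m\le t$, so its mean can be computed under $\nu$. By Theorem~\ref{thm:HW} and \eqref{eq:B}, each bracket in \eqref{eq:P} has $L_m$ norm at most
\[
C_2\Big(\sqrt{\frac{T}{j\log d}}+\frac{s}{\eps\sr(X)}\Big)\le\frac1e
\]
if $C_1$ and $C$ are large enough. Hence $\E P\le|\mathcal N|e^{-m}\le d^{-2j}\le e^{-T}/d$, and Markov's inequality finishes the proof.
\end{proof}

The splitting of $\bu$ in this proof looks wasteful. Our main theorem shows that it loses only a constant factor, for every $X$.

\begin{theorem}\label{thm:lower}
Let $\gamma,\eps\in(0,1)$ and $d\ge d_0(\gamma)$. Let $X$ be an $n\times p$ matrix such that
\[
\sr(X)\ge\eps^{-2}k\log d,\qquad\sr_4(X)\le d^{1-\gamma},\qquad T\ge240\log d.
\]
If $t\le c\gamma^2T$, then there is a $t$-wise independent $p\times d$ sign matrix $R$ such that, with probability one, $XR$ does not satisfy $(k,\eps)$-RIP.
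\end{theorem}

\begin{remark}
The second condition holds whenever $n\le d^{1-\gamma}$. Some condition of this kind is necessary. If $X$ is the identity and $n\ge Cd/\eps^2$, then the trace method shows that $O(\log d)$-wise independence makes the whole matrix a near isometry.
\end{remark}

Since RIP is only a sufficient condition, one might hope that sparse recovery survives below the threshold. The next theorem shows that even injectivity on sparse vectors can fail. For even $k$, define the \emph{planted kernel distribution} as follows. Choose $\bx$ uniformly among the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. Then choose $p$ rows independently and uniformly among the sign vectors orthogonal to $\bx$.

\begin{theorem}\label{thm:kernel}
Let $\gamma\in(0,1)$, $\eta\in(0,1/200]$ and $d\ge d_0(\gamma)$. Let $k\ge2$ be even, with $k^2\le d^{1-\gamma}$ and $p\ge k\log d$. If
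\[
t\le c\,\eta^4\gamma^2\,\frac{k^2\log^2d}{p},
\]
then there is a $t$-wise independent $p\times d$ sign matrix whose kernel always contains a vector in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. Its law is within total variation distance $2\eta$ of the planted kernel distribution.
\end{theorem}

For such a matrix $R$, two different $k/2$-sparse signals have the same image under $XR$, even if $X$ is chosen after seeing $R$. Theorems~\ref{thm:lower} and~\ref{thm:kernel} are proved in Section~\ref{sec:fail}, using the tools of the next section.

\section{From Planted Distributions to Exact Independence}\label{sec:exact}

The following criterion applies to any distribution on the cube.

\begin{theorem}\label{thm:reweight}
Let $t\ge1$ be an integer and let $\eta\in(0,1/200]$. Let $\mu$ be a distribution on $\{\pm1\}^M$ whose Fourier levels satisfy
\begin{equation}\label{eq:hyp}
\|\Lambda_j\|_{L_{16t/j}}\le\eta^j\qquad\text{for }1\le j\le6t.
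\end{equation}
\begin{enumerate}
\item[(a)] There is a function $\varphi\ge0$ with $\|\varphi-1\|_{L_2(\mu)}\le3\eta$ such that $\varphi\mu$ is a $t$-wise independent probability distribution.
\item[(b)] Every set $\mathcal B$ with $\mu(\mathcal B)>1-3^{-t}/64$ supports a $\lfloor t/4\rfloor$-wise independent distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an approximate inverse.} Regard $\Lambda_1,\dots,\Lambda_{6t}$ as indeterminates, and give $\Lambda_j$ weight $j$. Let $\Lambda=1+\Lambda_1+\dots+\Lambda_{6t}$. Let $Q$ be the sum of the terms of weight at most $t$ in the binomial series for $\Lambda^{-1/2}$. Then all terms of $Q^2\Lambda-1$ have weight between $t+1$ and $8t$. As a function on the cube, $Q$ has degree at most $t$.

By H\"older's inequality and \eqref{eq:hyp}, a monomial of weight $J=j_1+\dots+j_l\le8t$ satisfies
\begin{equation}\label{eq:holder}
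\|\Lambda_{j_1}\cdots\Lambda_{j_l}\|_{L_2}\le\prod_i\|\Lambda_{j_i}\|_{L_{16t/j_i}}\le\eta^J.
\end{equation}
Say that a polynomial in the $\Lambda_j$ is majorized by a series $\sum_Ja_Jz^J$ if, for each $J$, the absolute values of its coefficients of weight $J$ sum to at most $a_J$. Put $u=z/(1-z)$. Then $\Lambda$ is majorized by $1+u$, and $Q$ by $(1-u)^{-1/2}$. So $Q^2\Lambda$ is majorized by $(1+u)/(1-u)=1/(1-2z)$, and \eqref{eq:holder} gives
\[
\|Q^2\Lambda-1\|_{L_2}\le\sum_{J>t}(2\eta)^J\le4\eta\cdot100^{-t}=:\delta.
\]
Consider the nonnegative measure $\mu_1=Q^2\mu$. If $\deg f\le4t$, then $\deg(fQ^2)\le6t$. Hence by \eqref{eq:levels},
\begin{equation}\label{eq:approx}
\Big|\int f\,d\mu_1-\E_\nu f\Big|=\big|\E_\nu[f\,(Q^2\Lambda-1)]\big|\le\delta\|f\|_{L_2}.
\end{equation}

\emph{Step 2: the exact correction.} Let $\deg f\le t$ and $\|f\|_{L_2}=1$. Hypercontractivity gives $\|f^2\|_{L_2}\le3^t$ and $\|f^4\|_{L_2}\le49^t$. Applying \eqref{eq:approx} to $f^2$ and $f^4$, we get $\int f^2d\mu_1\ge1/2$ and $\int f^4d\mu_1\le2\cdot9^t$. By H\"older's inequality,
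\begin{equation}\label{eq:L1}
\int|f|\,d\mu_1\ge\frac{(\int f^2d\mu_1)^{3/2}}{(\int f^4d\mu_1)^{1/2}}\ge\frac{3^{-t}}4.
\end{equation}
Thus the polynomials of degree at most $t$ embed in $L_1(\mu_1)$. On this subspace the functional $f\mapsto\E_\nu f-\int f\,d\mu_1$ has norm at most $4\cdot3^t\delta\le\eta$. By the Hahn--Banach theorem it has the form $f\mapsto\int f\psi\,d\mu_1$ with $\|\psi\|_\infty\le\eta$. Put $\varphi=(1+\psi)Q^2\ge0$. Then $\int f\varphi\,d\mu=\E_\nu f$ whenever $\deg f\le t$, so $\varphi\mu$ is a $t$-wise independent probability distribution.

The polynomial $Q^2-1$ is majorized by $z/(1-2z)$. By \eqref{eq:levels} with $D=4t$ and by \eqref{eq:holder},
\[
\E_\mu(Q^2-1)^2=\E_\nu\big[(Q^2-1)^2(1+\Lambda_1+\dots+\Lambda_{4t})\big]\le\frac{\eta^2}{(1-2\eta)^2(1-\eta)}\le2\eta^2.
\]
Therefore $\|\varphi-1\|_{L_2(\mu)}\le(1+\eta)\sqrt2\,\eta+\eta\le3\eta$. This proves (a).

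\emph{Step 3: restricting the support.} Let $t'=\lfloor t/4\rfloor$, which we may assume is positive. Suppose that $\mathcal B$ supports no $t'$-wise independent distribution. Then the origin lies outside the convex hull of the vectors $(\chi_E(x))_{1\le|E|\le t'}$, $x\in\mathcal B$. By separation there is a polynomial $f$ of degree at most $t'$ with $\E_\nu f=0$, $\|f\|_{L_2}=1$ and $f>0$ on $\mathcal B$.

Under $\mu^*=\varphi\mu$, the first four moments of $f$ are the same as under $\nu$. As in \eqref{eq:L1}, $\E_{\mu^*}|f|\ge3^{-t'}$. Since $f$ has mean zero,
\[
3^{-t'}\le2\E_{\mu^*}\max\{-f,0\}\le2\mu^*(\mathcal B^c)^{1/2}.
\]
By (a) and the Cauchy--Schwarz inequality, $\mu^*(\mathcal B^c)\le2\mu(\mathcal B^c)^{1/2}$. Hence $\mu(\mathcal B^c)\ge3^{-4t'}/64\ge3^{-t}/64$, a contradiction.
\end{proof}

\noindent\textbf{Analysis for Rank-One Biases.} We now verify \eqref{eq:hyp} for the distributions we need. Given a random vector $\bw\in\CC^M$ with finite moments, write $\bw^E=\prod_{i\in E}w_i$ and
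\[
F_j=\sum_{|E|=j}\E[\bw^E]\,\chi_E.
\]
If $\bw\in[-1,1]^M$, these are the Fourier levels of a mixture of product measures with mean vector $\bw$. We also allow complex values. For $r\in\{2,4\}$, call a complex random variable $v$ \emph{$(r,\beta)$-admissible} if
\[
|v|\le1,\qquad\E v^l=0\ \text{ for }0<l<r,\qquad\E|v|^r\le\beta.
\]
By a \emph{restricted Gaussian} we mean a standard Gaussian vector conditioned on a closed symmetric convex set with nonempty interior. The set may be the whole space.

\begin{theorem}\label{thm:spike}
Let $\gamma,\eta\in(0,1)$, $d\ge d_0(\gamma)$, $1\le t\le d/28$ and $r\in\{2,4\}$. Let $\by=\Sigma^{1/2}\bg$, where $\Sigma\succeq0$ and $\bg$ is a restricted Gaussian in $\R^p$. Let $v_1,\dots,v_d$ be i.i.d.\ $(r,\beta)$-admissible variables independent of $\by$, and let $w_{ib}=y_iv_b$ for $(i,b)\in[p]\times[d]$. Assume that
\begin{equation}\label{eq:spikehyp}
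\sqrt t\,\|\Sigma\|_F+t\|\Sigma\|\le c\eta^2\gamma\log d\qquad\text{and}\qquad d^{1+\gamma}\beta^2\le t^{r/2-1}.
\end{equation}
Then $\|F_j\|_{L_{2q}}\le\eta^j$ for all $1\le j\le6t$, where $q=\lceil8t/j\rceil$.
\end{theorem}

The proof uses three lemmas. The first bounds a high moment of $F_j$ by the inner product of two sums of independent copies of $\bw$. We write $\langle\bw,\bw'\rangle=\sum_iw_i\overline{w_i'}$.

\begin{lemma}\label{lem:replica}
Let $q,j\ge1$ be integers and $h=qj$. Let $\bw_a,\bw_a'$, $a\in[q]$, be independent copies of $\bw$. Then
\[
\|F_j\|_{L_{2q}}^{2q}\le\frac{6^h}{h!}\,\max_{|\zeta_a|=|\zeta_a'|=1}\Big|\E\Big\langle\sum_a\zeta_a\bw_a,\sum_a\zeta_a'\bw_a'\Big\rangle^h\Big|.
\]
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_M$ be independent standard complex Gaussians, with $\E|Z_i|^2=1$. Given $Z$, choose independent signs $x_i$ with means $\cos(\arg Z_i)$. Then $x$ has law $\nu$, and
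\[
\E[Z_i\mid x_i]=\tfrac{\sqrt\pi}4\,x_i,\qquad\E[Z_i^l\mid x_i]=0\quad\text{for }l\ge2.
\]
Put $H(Z)=\E_\bw(\bw\cdot Z)^j/j!$, where $\bw\cdot Z=\sum_iw_iZ_i$. Only multilinear monomials survive the conditioning, so $\E[H(Z)\mid x]=(\sqrt\pi/4)^jF_j(x)$. By Jensen's inequality, $\|F_j\|_{L_{2q}}^{2q}\le(16/\pi)^h\,\E|H(Z)|^{2q}$, and $16/\pi\le6$.

Let the $\zeta_a$ be independent and uniform on the unit circle, and let $W=\sum_a\zeta_a\bw_a$. The multinomial theorem gives
\[
H(Z)^q=\frac1{h!}\E_{\zeta,\bw}\Big[(W\cdot Z)^h\prod_a\overline{\zeta_a}^{\,j}\Big].
\]
Multiply this identity by its complex conjugate, written with independent copies. The lemma then follows from Wick's formula $\E_Z\big[(W\cdot Z)^h\,\overline{(W'\cdot Z)^h}\big]=h!\,\langle W,W'\rangle^h$.
\end{proof}

For rank-one biases, this inner product involves the matrix $\Gamma=(\langle\by_a,\by'_{a'}\rangle)$. We measure $\Gamma$ in a norm that separates its typical behavior from its large deviations. Fix $q\le h$ and put $\ell=\log(6h)$. Let $U$ be the disjoint union of the row indices and the column indices of a $q\times q$ matrix. For $A\subseteq U$, let $\Gamma_A$ be the submatrix formed by the rows and columns in $A$.

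\begin{definition}\label{def:Xi}
For $\Gamma\in\CC^{q\times q}$, let $\Xi(\Gamma)$ be the least $\xi$ for which there is a decomposition $\Gamma=\Gamma^0+\Delta$ with
\[
\|\Delta\|_F\le\xi\qquad\text{and}\qquad\|\Gamma^0_A\|\le\xi\min\Big\{1,\sqrt{|A|\ell/h}\Big\}\quad\text{for all }A\subseteq U.
\]
\end{definition}
This is a norm, and it does not change when rows or columns are multiplied by numbers of modulus one. The next two lemmas are proved in Appendix~\ref{app:exact}.

\begin{lemma}\label{lem:gauge}
Let $G,G'$ be $p\times q$ matrices whose $2q$ columns are independent restricted Gaussians, and let $\Sigma\succeq0$. Then
\[
\big(\E\,\Xi(G^\top\Sigma G')^h\big)^{1/h}\le C\big(\sqrt h\,\|\Sigma\|_F+h\|\Sigma\|\big).
\]
\end{lemma}

\begin{lemma}\label{lem:cluster}
Let $\sigma>0$ and $\Xi(\Gamma)\le\sigma$. Let $v_a$, $a\in U$, be independent $(r,\beta)$-admissible variables. Put $\kappa=11\beta\ell e^{6\sigma}h^{1-r/4}$. If $\kappa\le1/2$, then
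\[
\Big|\E\exp\Big(\sum_{a,a'}\Gamma_{aa'}v_av_{a'}\Big)-1\Big|\le2\kappa^2,
\]
where $a$ runs over the row indices and $a'$ over the column indices.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:spike}]
Fix $j$ and let $h=qj$, so that $8t\le h\le14t\le d/2$. Put $\sigma=\gamma\log d/24$. By the second condition in \eqref{eq:spikehyp}, for $d\ge d_0(\gamma)$,
\[
2d\kappa^2=242\,d\beta^2\ell^2d^{\gamma/2}h^{2-r/2}\le242\,\ell^2d^{-\gamma/2}h\le h.
\]
In particular $\kappa\le1/2$.

Fix $\zeta,\zeta'$ in Lemma~\ref{lem:replica}. The inner product there equals
\[
S=\sum_{b=1}^d\sum_{a,a'}\zeta_a\overline{\zeta'_{a'}}\,\Gamma_{aa'}\,v_{ab}\overline{v'_{a'b}},\qquad\text{where }\Gamma=G^\top\Sigma G'.
\]
Given $\Gamma$, the $d$ summands are independent. Conjugates of admissible variables are admissible. So Lemma~\ref{lem:cluster} shows that, for every complex $\lambda$ with $|\lambda|\,\Xi(\Gamma)\le\sigma$,
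\[
\big|\E[e^{\lambda S}\mid\Gamma]\big|\le(1+2\kappa^2)^d\le e^h.
\]
Cauchy's estimate for the coefficient of $\lambda^h$ gives $|\E[S^h\mid\Gamma]|/h!\le(e\,\Xi(\Gamma)/\sigma)^h$. By Lemmas~\ref{lem:replica} and~\ref{lem:gauge},
\[
\|F_j\|_{L_{2q}}^{2q}\le\Big(\frac{C(\sqrt t\,\|\Sigma\|_F+t\|\Sigma\|)}{\gamma\log d}\Big)^h\le\eta^{2h},
\]
provided the constant $c$ in \eqref{eq:spikehyp} is small enough. Since $h=qj$, this is the claim.
\end{proof}

\section{Failure of Restricted Isometry below the Threshold}\label{sec:fail}

We now apply the previous section to two planted distributions. The first uses $r=2$.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We may assume $t\ge1$. Let $\mu$ be the planted kernel distribution. Let $E\subseteq[p]\times[d]$ have $l_i$ elements in row $i$ and $m_b$ elements in column $b$. Then
\[
\hat\mu(E)=\prod_i\tau_{l_i}\cdot\E\prod_bx_b^{m_b}.
\]
Here $\tau_l$ is the mean of the product of $l$ distinct coordinates of a uniform vector in $\{\pm1\}^k$ with sum zero, and $\tau_l=0$ for $l>k$. By symmetry, $\tau_l=0$ for odd $l$. Expanding $(1+z)^{k/2}(1-z)^{k/2}$ gives, for $1\le l\le k/2$,
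\[
|\tau_{2l}|=\binom{k/2}{l}\Big/\binom k{2l}\le\binom{k/2}l^{-1}\le\Big(\frac{2l}k\Big)^l\le(2l-1)!!\,\Big(\frac6k\Big)^l.
\]
The right-hand side is the $2l$th moment of $N(0,6/k)$. The factor $\E\prod_bx_b^{m_b}$ vanishes unless all $m_b$ are even. In that case it lies between $0$ and $(k/d)^{|\{b\,:\,m_b>0\}|}$.

Let $\by\sim N(0,\Sigma)$ with $\Sigma=(6/k)I_p$. Let $v_b\in\{0,\pm1\}$ be independent and symmetric, with $\Pr[v_b\ne0]=\beta=k/d$. We have shown that $|\hat\mu(E)|\le\E\bw^E$ for $w_{ib}=y_iv_b$. An even moment of a real function on the cube is a polynomial with nonnegative coefficients in its Fourier coefficients. Therefore $\|\Lambda_j\|_{L_{2q}}\le\|F_j\|_{L_{2q}}$ for all integers $q\ge1$.

Now we check the hypotheses of Theorem~\ref{thm:spike} with $r=2$. Since $p\ge s$, we have $t\le s\le\min\{p,d/28\}$. Thus
\[
\sqrt t\,\|\Sigma\|_F+t\|\Sigma\|\le\frac{12\sqrt{tp}}k\le12\sqrt c\,\eta^2\gamma\log d,\qquad d^{1+\gamma}\beta^2=\frac{k^2}{d^{1-\gamma}}\le1.
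\]
For small $c$, Theorem~\ref{thm:spike} gives \eqref{eq:hyp}. The distribution $\varphi\mu$ from Theorem~\ref{thm:reweight}(a) is $t$-wise independent, is supported within the support of $\mu$, and is at total variation distance at most $2\eta$ from $\mu$.
\end{proof}

For Theorem~\ref{thm:lower} we plant a vector that is stretched too much, in a direction adapted to $X$. We use $r=4$, which removes the restriction $k^2\le d^{1-\gamma}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\theta=\sr(X)^2/\sr_4(X)$. The hypotheses give
\[
240\log d\le T\le s\le d^{1-\gamma},\qquad T\le\theta\le\sr(X),\qquad k\ge240.
\]
Let $\Sigma=24\eps\sr_4(X)B/k$. By \eqref{eq:B} and $\sr(X)\ge s/\eps$,
\begin{equation}\label{eq:Sigma}
\|\Sigma\|_F=\frac{24\log d}{\sqrt T},\qquad\|\Sigma\|\le\frac{24\log d}T\le\frac1{10},\qquad\|\Sigma\|_F^2=\theta\|\Sigma\|^2.
\end{equation}

\emph{Step 1: the hidden direction.} First let $\by\sim N(0,\Sigma)$, and consider the three conditions
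\begin{equation}\label{eq:three}
\|\by\|^2\le2\tr\Sigma,\qquad\by^\top B\by\ge\frac{12\eps}k,\qquad\sum_iB_{ii}y_i^2\le\frac{48\eps}k.
\end{equation}
We have $\|\Sigma\|\le\tr\Sigma/\theta$. We also have $\tr(\Sigma\diag B)\le\tr(\Sigma B)=24\eps/k$ and $\|\Sigma\|\|B\|=24\eps/(k\theta)$. So by \eqref{eq:LM}, each condition in \eqref{eq:three} fails with probability at most $e^{-\theta/16}$. By \v Sid\'ak's inequality and Markov's inequality for the sixth moment,
\[
\Pr[\|\by\|_\infty\le1]\ge\prod_i(1-15\Sigma_{ii}^3)\ge\exp(-30\|\Sigma\|\|\Sigma\|_F^2)\ge e^{-0.03\theta}.
\]
From now on, condition $\by$ on the event that $\|\by\|_\infty\le1$ and $\|\by\|^2\le2\tr\Sigma$. This event has probability at least $\frac12e^{-0.03\theta}$. After conditioning, $\by=\Sigma^{1/2}\bg$ for a restricted Gaussian $\bg$, and \eqref{eq:three} fails with probability at most $4e^{-0.03\theta}$.

\emph{Step 2: the planted distribution.} Let $\alpha=2s/d\le1/8$. Let $v$ take each of the values $\pm1$ with probability $\alpha$, each of the imaginary values $\pm\mathrm i\sqrt{8\alpha}$ with probability $1/8$, and the value $0$ otherwise. Then $v$ is symmetric, $\E v^2=0$, and $\E|v|^4\le4\alpha$. So $v$ is $(4,\beta)$-admissible with $\beta=8s/d$. Define
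\[
f_\by(\ba)=\E_v\prod_{i=1}^p(1+vy_ia_i),\qquad\ba\in\{\pm1\}^p.
\]
This function is real and has mean $1$. For the imaginary values of $v$, the product has modulus at most
\[
\exp(4\alpha\|\by\|^2)\le\exp(384\,d^{-\gamma}\log d)\le2.
\]
These values contribute at least $-1/2$ to $f_\by$. The value $0$ contributes at least $1/2$, and the value $-1$ contributes a nonnegative amount. Hence
\begin{equation}\label{eq:minor}
f_\by(\ba)\ge\alpha\prod_i(1+y_ia_i)\ge0,
\end{equation}
and $f_\by$ is a probability density. Let $\mu$ be the law of the matrix whose columns, given $\by$, are independent with density $f_\by$. Expanding the products shows that $\hat\mu(E)=\E\bw^E$ for $w_{ib}=y_iv_b$. Thus $\Lambda_j=F_j$.

Let $t_0=\lfloor c_0\gamma^2T\rfloor$ for a small constant $c_0$. For large $d$ we have $8\le t_0\le d/28$. By \eqref{eq:Sigma},
\[
\sqrt{t_0}\,\|\Sigma\|_F+t_0\|\Sigma\|\le48\sqrt{c_0}\,\gamma\log d,\qquad d^{1+\gamma/2}\beta^2=\frac{64\eps^2\sr_4(X)T}{d^{1-\gamma/2}}\le64d^{-\gamma/2}T\le t_0.
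\]
Apply Theorem~\ref{thm:spike} with $r=4$, $\eta=1/200$, and $\gamma/2$ in place of $\gamma$. It shows that $\mu$ satisfies \eqref{eq:hyp} with $t=t_0$.

\emph{Step 3: RIP fails under $\mu$.} Fix $\by$ satisfying \eqref{eq:three}. By \eqref{eq:minor}, we can generate the columns as follows. Mark each column independently with probability $\alpha$. A marked column has independent entries with means $y_i$, and an unmarked column is drawn from the remaining part of $f_\by$. The expected number of marked columns is $2s$, so at least $k$ are marked, except with probability $e^{-s/4}$.

Condition on the marks, and let $\bu$ equal $1/\sqrt k$ on the first $k$ marked columns and $0$ elsewhere. Then $R\bu=\sqrt k\,\by+\bz$, where $\E z_i^2=1-y_i^2$. By Hoeffding's lemma, $\bz$ satisfies the assumptions of Theorem~\ref{thm:HW}. With $V=k\,\by^\top B\by\ge12\eps$, we have
\[
\|XR\bu\|^2=V+2\sqrt k\,\langle B\by,\bz\rangle+\bz^\top B\bz.
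\]
Since $k\|B\by\|^2\le V/\sr(X)$, the middle term is less than $-V/2$ with probability at most $e^{-V\sr(X)/32}\le e^{-cs}$. The last term has mean $1-\sum_iB_{ii}y_i^2\ge1-\eps$. By Theorem~\ref{thm:HW}, it is less than $1-2\eps$ with probability at most $2e^{-cs}$. Outside these events,
\[
\|XR\bu\|^2\ge1+4\eps>(1+\eps)^2.
\]

Let $\mathcal B$ be the set of sign matrices for which RIP fails. Since $s,\theta\ge T$, we have proved that $\mu(\mathcal B^c)\le Ce^{-cT}$, with constants that do not depend on $c_0$. This is less than $3^{-t_0}/64$ if $c_0$ is small and $d$ is large. By Theorem~\ref{thm:reweight}(b), $\mathcal B$ supports a $\lfloor t_0/4\rfloor$-wise independent distribution.
\end{proof}

\subsection{Applications to Random Bits, Certificates and Ramsey Graphs}\label{sec:apps}

The proof of Theorem~\ref{thm:upper} gives a tradeoff between rows and random bits. As in \citet{BFMM} and \citet{Rao}, we use small-bias signs.

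\begin{corollary}\label{cor:bits}
Let $C\eps^{-2}k\log d\le n\le d$. An $n\times d$ matrix that satisfies $(k,\eps)$-RIP with probability at least $1-2d^{-2}$ can be generated in polynomial time from
\[
O\Big(\Big(\frac{k^2\log^2d}{\eps^2n}+\log d\Big)\log\frac{2k}\eps\Big)
\]
random bits. For fixed $\eps$ and $a>0$, and for every $k\le d$, one can achieve $O(k\log^{a+4}d)$ rows with $O(k/\log^ad)$ random bits.
\end{corollary}

\begin{proof}
Take $X=I_n/\sqrt n$. The absolute values of the Fourier coefficients of each bracket in \eqref{eq:P} sum to at most $\frac{4k}{\eps j}\|\bu\|_1^2\le8k/\eps$. So under an $(\eps/(8ek))^m$-biased distribution, $\E P\le2|\mathcal N|e^{-m}\le2d^{-2}$. A $\delta$-biased distribution on $M$ signs can be sampled efficiently from $O(\log(M/\delta))$ bits \citep{AGHP}. This proves the first claim.

If $k\ge\log^{a+2}d$, take $n$ of order $k\log^{a+3}d$, or use the identity matrix if this exceeds $d$. If $k<\log^{a+2}d$, use the deterministic matrices of \citet{DeVore}, which have $O(k^2\log^2d)$ rows.
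\end{proof}

The logarithm of the bias used here is optimal up to the factor $\log k$, in the range of Theorem~\ref{thm:kernel}. To see this, take the matrix from that theorem and flip each entry independently with probability $1/100$. The resulting matrix $R'$ is $0.98^t$-biased. The normalized kernel vector $\bu$ of the original matrix satisfies $\E\|R'\bu\|^2\le0.04p$. By Markov's inequality, $R'/\sqrt p$ violates $(k,1/2)$-RIP with probability at least $0.8$.

\begin{corollary}\label{cor:cert}
Let $X$ satisfy the conditions of both Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}. Consider the polynomials $P$ with $\E_\nu P<1$ such that $P(R)\ge1$ for every sign matrix $R$ for which $XR$ violates $(k,\eps)$-RIP. Their least degree lies between $c\gamma^2T$ and $CT$.
\end{corollary}

\begin{proof}
The polynomial \eqref{eq:P} gives the upper bound. For the lower bound, average $P$ over the distribution from Theorem~\ref{thm:lower}.
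\end{proof}

The last application uses only Theorem~\ref{thm:reweight} and hypercontractivity.

\begin{corollary}\label{cor:ramsey}
Let $\gamma\in(0,1/2)$, $k\le N^{1/2-\gamma}$ and $1\le t\le c\gamma^2\log^2N$. There is a random graph on $N$ vertices that always contains a $k$-clique, and in which any $t$ potential edges are present independently with probability $1/2$.
\end{corollary}

\begin{proof}
Encode edges by $+1$ and non-edges by $-1$. Let $\mu$ be the law of a uniform random graph with a clique planted on a uniform $k$-set. If an edge set $E$ spans $m$ vertices, then $0\le\hat\mu(E)\le(k/N)^m$. There are at most $\frac{N^m}{m!}(em^2/(2j))^j$ such sets with $j$ edges. Let $\eta=1/200$. By hypercontractivity and the inequality $(x/j)^{2j}\le e^x$, for $j\le6t$,
\[
\|\Lambda_j\|_{L_{16t/j}}^2\le\sum_{m\ge2}\frac{N^{-2\gamma m}}{m!}\Big(\frac{m\sqrt{8et}}j\Big)^{2j}\le\eta^{2j}\sum_{m\ge2}\frac{\big(N^{-2\gamma}e^{\sqrt{8et}/\eta}\big)^m}{m!}\le\eta^{2j}.
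\]
Now apply Theorem~\ref{thm:reweight}(a).
\end{proof}

Our lower bounds concern what follows from limited independence or small bias alone. They do not bound the number of random bits used by an arbitrary construction. They also leave open the exact threshold when $d=n^{1+o(1)}$, and whether Theorem~\ref{thm:kernel} extends to $k>\sqrt d$.

\appendix

\section{Missing Preliminaries}\label{app:prelim}

\noindent\textbf{Gaussian Vectors.} \v Sid\'ak's inequality \citep{Sidak} states that every centered Gaussian vector $\by$ satisfies $\Pr[\|\by\|_\infty\le1]\ge\prod_i\Pr[|y_i|\le1]$.

Let $\bg$ be a standard Gaussian vector and let $K\succeq0$. By \citet[Lemma~1]{LM}, each of the events
\[
\bg^\top K\bg>\tr K+2\|K\|_F\sqrt x+2\|K\|x,\qquad\bg^\top K\bg<\tr K-2\|K\|_F\sqrt x
\]
has probability at most $e^{-x}$. If $\tr K\le a$ and $\|K\|\le a/\theta$, then $\|K\|_F\le a/\sqrt\theta$. Taking $x=\theta/16$ gives
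\begin{equation}\label{eq:LM}
\Pr[\bg^\top K\bg>2a]\le e^{-\theta/16},\qquad\Pr[\bg^\top K\bg<\tr K-a/2]\le e^{-\theta/16}.
\end{equation}

\noindent\textbf{Restricted Gaussians.} By the contraction theorem of \citet{Caf}, a restricted Gaussian $\bg$ is the image of a standard Gaussian vector under a $1$-Lipschitz map. It is centered by symmetry. Gaussian concentration and isoperimetry therefore give
\begin{equation}\label{eq:restricted}
\E e^{\langle\ba,\bg\rangle}\le e^{\|\ba\|^2/2},\qquad\Pr[\mathrm{dist}(\bg,\mathcal G)>x]\le e^{-x^2/2},
\end{equation}
for every vector $\ba$, every $x>0$, and every closed set $\mathcal G$ with $\Pr[\bg\in\mathcal G]\ge1/2$. A tuple of independent restricted Gaussians is again a restricted Gaussian.

\section{Missing Details from Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
We may assume $\Sigma\ne0$. Put $b=\sqrt h\|\Sigma\|_F+h\|\Sigma\|$ and $\Gamma=G^\top\Sigma G'$. Fix unit vectors $\bu,\bu'\in\R^q$. The vectors $G\bu$ and $G'\bu'$ are independent, and both satisfy the first inequality in \eqref{eq:restricted}. Let $\bg_0$ be an independent standard Gaussian vector. If $\lambda^2\|\Sigma\|^2\le1/2$, then
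\[
\E e^{\lambda\bu^\top\Gamma\bu'}\le\E e^{\lambda^2\|\Sigma G'\bu'\|^2/2}=\E e^{\lambda\bg_0^\top\Sigma G'\bu'}\le\E e^{\lambda^2\|\Sigma\bg_0\|^2/2}\le e^{\lambda^2\|\Sigma\|_F^2}.
\]
Consequently each of the bounds
\[
|\bu^\top\Gamma\bu'|\le C(\sqrt x\|\Sigma\|_F+x\|\Sigma\|),\qquad\|\Sigma G'\bu'\|\le C(\|\Sigma\|_F+\sqrt x\|\Sigma\|)
\]
fails with probability at most $2e^{-x}$. The second bound also holds for $G$.

Apply these bounds on $1/4$-nets. For the whole matrices take $x=Ch$, using $q\le h$. For the submatrices $\Gamma_A$ with $|A|=m\le h/\ell$ take $x=Cm\ell$. There are at most $(2q)^m\le e^{m\ell}$ such sets $A$, and at most $9^m$ pairs of net points for each. A union bound shows that, with probability at least $1/2$,
\[
\|\Sigma G\|,\ \|\Sigma G'\|\le\frac{Cb}{\sqrt h}\qquad\text{and}\qquad\|\Gamma_A\|\le Cb\min\Big\{1,\sqrt{|A|\ell/h}\Big\}\quad\text{for all }A\subseteq U.
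\]
Let $\mathcal G$ be the closed set of pairs of matrices with these properties.

Now let $(G_0,G_0')$ be a point of $\mathcal G$ nearest to $(G,G')$, and let $Y$ be their Euclidean distance. By \eqref{eq:restricted}, $(\E Y^{2h})^{1/(2h)}\le C\sqrt h$. Write $G=G_0+H$ and $G'=G_0'+H'$, and take
\[
\Gamma^0=G_0^\top\Sigma G_0',\qquad\Delta=H^\top\Sigma G_0'+G_0^\top\Sigma H'+H^\top\Sigma H'.
\]
Then $\|\Delta\|_F\le CbY/\sqrt h+\|\Sigma\|Y^2$. Hence $\Xi(\Gamma)\le Cb(1+Y^2/h)$, and taking $h$th moments proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Let $\Phi(z)=\exp(\sum_{a,a'}\Gamma_{aa'}z_az_{a'})$ for $z\in\CC^U$. Expand $\Phi$ in its Taylor series, substitute $z=v$, and take expectations term by term. This is justified because $\Phi$ is entire and $|v_a|\le1$. For $A\subseteq U$, let $\Phi_A$ be the total contribution of the monomials that involve exactly the variables in $A$. Then $\Phi_\varnothing=1$, and $\Phi_A=0$ if $|A|=1$.

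By admissibility, a monomial contributes only if all its positive exponents are at least $r$. Its mean then has modulus at most $\beta^{|A|}$. For $\rho\ge1$ we have $\sum_{l\ge r}(2\rho)^{-l}\le\rho^{-r}$. So for any radii $\rho_a\ge1$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|\Phi_A|\le\prod_{a\in A}\big(\beta\rho_a^{-r}\big)\cdot\max\big\{|\Phi(z)|:\ |z_a|=2\rho_a\text{ for }a\in A,\ z_a=0\text{ for }a\notin A\big\}.
\end{equation}

We choose the radii from a decomposition $\Gamma=\Gamma^0+\Delta$ as in Definition~\ref{def:Xi}, with $\xi=\sigma$. Let $\delta_a$ be the Euclidean norm of the row or column of $\Delta$ indexed by $a$, so that $\sum_{a\in U}\delta_a^2\le2\sigma^2$. For $|A|=m$, set
\[
\omega_a=\frac\ell h+\frac{\delta_a^2}{\sigma^2},\qquad\rho_a=\max\big\{1,(m\omega_a)^{-1/4}\big\}.
\]
Since $|U|\le2h$, we have $\sum_{a\in U}\omega_a\le2\ell+2\le4\ell$.

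Multiply each row and each column of $\Gamma_A$ by its radius. Since $\rho_a^2\le\max\{1,\sqrt{h/(m\ell)}\}$, the rescaled $\Gamma^0_A$ has spectral norm at most $\sigma$. The rescaled $\Delta_A$ has squared Frobenius norm
\[
\sum_{a,a'\in A}|\Delta_{aa'}|^2\rho_a^2\rho_{a'}^2\le\frac12\sum_{a\in A}\delta_a^2\rho_a^4\le\frac12\sum_{a\in A}\Big(\delta_a^2+\frac{\sigma^2}m\Big)\le\frac32\sigma^2.
\]
So the rescaled $\Gamma_A$ has spectral norm at most $3\sigma$. If $A$ consists of $m_1$ rows and $m_2$ columns, then the maximum in \eqref{eq:cauchy} is at most $\exp(12\sigma\sqrt{m_1m_2})\le e^{6\sigma m}$.

Finally, $\rho_a^{-r}\le m\,\omega_a^{r/4}$, and H\"older's inequality gives
\[
\sum_{a\in U}\omega_a^{r/4}\le(2h)^{1-r/4}(4\ell)^{r/4}\le4\ell h^{1-r/4}.
\]
Using $m^m/m!\le e^m$ and $4e\le11$, we obtain
\[
\sum_{|A|=m}|\Phi_A|\le\frac{(\beta e^{6\sigma}m)^m}{m!}\Big(\sum_{a\in U}\omega_a^{r/4}\Big)^m\le\kappa^m.
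\]
Summing over $m\ge2$ completes the proof.
\end{proof}

\end{document}
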